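\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\epsilon}
\def\del{\nabla}
\def\C{\mathcal{C}}
\def\E{\operatorname{\bf E}}
\def\TV{\operatorname{TV}}
\def\Ent{\operatorname{Ent}}
\def\poly{\operatorname{poly}}
\def\polylog{\operatorname{polylog}}

\begin{document}

\title{Gradient descent without a gradient\\ is optimal without coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit convex optimization by a team. The $d$ coordinates of
the decision are divided among two or more players, who randomize
separately and pay a common cost chosen by an adaptive adversary. A
coordinatewise form of the one-point gradient method of Flaxman, Kalai
and McMahan needs no communication and has regret $O(\sqrt d\,n^{3/4})$
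after $n$ rounds. For a single decision-maker, the exponent has long
since been improved to $1/2$.

We prove that for a team it cannot be improved. The minimax regret is
$\Theta(\sqrt d\,n^{3/4})$ for all $n\ge d^2$, even if the players see
each other's past moves and talk freely in public. The classical
one-point rates for smooth and for strongly convex costs are also
optimal, up to a logarithmic factor.

We then determine how much coordination it takes to do better. If the
players can exchange $B$ bits in secret, then in any fixed dimension the
minimax regret is $\min\{n^{3/4},\,n/\sqrt B+\sqrt n\}$, up to
logarithmic factors. Against an oblivious adversary, in contrast, regret
$\tilde O(\sqrt n)$ is possible with no communication at all.
\end{abstract}

\section{Introduction}

In bandit convex optimization one chooses points $x_1,x_2,\ldots$ and
sees only the values $c_t(x_t)$ of an unknown sequence of convex costs.
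Consider three ways in which the choice of $x_t$ might be organized.
\begin{enumerate}
\item Centralized: one decision-maker draws $x_t$ from any distribution
it likes. Regret $\poly(d,\ln n)\sqrt n$ is then possible
\cite{BE,BEL,BJLR}.
\item Independent: several players each choose some of the coordinates,
using their own coins. They may confer, but the adversary hears what they
say before it picks the next cost.
\item Partly coordinated: the players may also exchange a limited number
of bits that the adversary does not hear.
\end{enumerate}

Flaxman, Kalai and McMahan \cite{FKM} motivate the problem with a firm
that sets its spending on $d$ advertising channels and learns only its
total profit. Suppose that each channel has its own manager. Their
method, with independent perturbations in place of a random unit vector,
suits this firm well. Each manager perturbs her own spending, looks at
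the total, and takes a step. The known methods with $\sqrt n$ regret are
different. They shape their exploration to the costs, and so they need
the managers' random choices to be correlated.

We show that this need is real. In the second setting, no algorithm
improves on one-point gradient descent by more than a constant factor,
whatever its running time or memory. We also find the whole tradeoff that
leads from the second setting to the first.

\subsection{Exploring a narrow valley}

Let two players choose $p,q\in[-1,1]$. Let the cost be a random constant
plus
$$\max\{\,|p-q|-4\eps,\ \eps\theta(p-m)\,\},$$
where $\theta$ is an unknown sign. The graph is a valley of width about
$\eps$ along the diagonal. Its floor has slope $\pm\eps$, and its walls
reveal nothing about $\theta$. In each round the adversary sets $m$ to
its forecast of $p$, so a predictable move along the floor reveals
nothing either.

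Players with a secret coin can jump together to a random end of the
valley. They gain information of order $\eps^2$ in each round.
Independent players who can afford to lose only $\eps$ per round have two
natural options. They can take random steps of size $\eps$, which give
information $\eps^4$. Or each can jump far with probability $\eps$. Both
then land on the floor with probability about $\eps^2$, and the
information is again $\eps^4$. Lemma~\ref{lem:valley} shows that no
distribution does better. If they plan to explore harder in some round,
the adversary flattens the floor for that round. So $\theta$ stays hidden
for $\eps^{-4}$ rounds, and $\eps=n^{-1/4}$ gives regret $n^{3/4}$.

\subsection{Guarantees and analysis outline}

Let the feasible set be a cube of Euclidean radius $R$. Let the costs be
convex, $L$-Lipschitz and bounded by $C\ge LR$. For $n\ge(dC/LR)^2$,
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that independent
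players have
$$\text{minimax regret}=\Theta\bigl(n^{3/4}\sqrt{RdCL}\bigr).$$
This is the Lipschitz term of the bound in \cite[Theorem~2]{FKM}, so that
term is optimal in all five parameters.

From now on take $R=L=C=1$ and $n\ge d^2$. Theorem~\ref{thm:curv} treats
costs with curvature, and gives the last three rows below up to a factor
$O(\sqrt{\ln n})$.
\begin{center}
\begin{tabular}{lcc}
costs & minimax regret of a team & same power of $n$ in\\ \hline
convex & $d^{1/2}n^{3/4}$ & \cite{FKM,K}\\
smooth & $d^{2/3}n^{2/3}$ & \cite{ST}\\
strongly convex & $d^{2/3}n^{2/3}$ & \cite{ADX}\\
smooth and strongly convex & $d\,n^{1/2}$ & \cite{HL}
\end{tabular}
\end{center}

With $B$ secret bits the regret for convex costs is still
$$\Omega\Bigl(\min\Bigl\{\sqrt d\,n^{3/4},\
\frac{dn}{\sqrt{\min\{B,n\}}}\Bigr\}\Bigr),$$
and Theorem~\ref{thm:key} matches this up to $\poly(d,\ln n)$. Thus the
first $d\sqrt n$ bits buy at most a constant factor, and regret
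$O(\sqrt n)$ in fixed dimension requires $\Omega(n)$ bits.

These lower bounds use an adaptive adversary, and they must.
Theorem~\ref{thm:obl} gives regret $\poly(d,\ln n)\sqrt n$ against an
oblivious one, with no messages. So for a team, adaptivity changes the
exponent.

The lower bound has three pieces. First, the dependence between two
players' moves, summed over the game, is at most $B$. Second, nearly
independent moves cannot travel along a valley without climbing its
walls. Third, we place $\lfloor d/2\rfloor$ valleys side by side and show
that their slopes stay hidden.

\subsection{Related work}

The rate $n^{3/4}$ is due to \cite{FKM} and to Kleinberg \cite{K}.
Independent perturbations go back further \cite{W,S}, and they are a
standard tool for learning in games and teams \cite{BLM,KG}. He and Zhang
\cite{HZ} obtain $n^{3/4}$ for one-point gradient descent without a
Lipschitz condition. Our upper bounds in Section~\ref{sec:opt} adapt
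these methods and those of \cite{ST,HL}. The new part of that section is
the lower bound.

For a single decision-maker, Bakhtiari, Jamieson, Lattimore and Ratliff
\cite{BJLR} obtain regret $\tilde O(d^{3/2}\sqrt n)$. Rajaraman and Han
\cite{RH} show that $\sqrt d\,n^{3/4}$ is optimal, up to logarithms, for
$d^2\le n\le d^{10/3}$; see also \cite{HZ}. They too hide information
inside a narrow region. Any such centralized bound must stop at a horizon
polynomial in $d$, whereas ours holds for all large $n$, already when
$d=2$. Hu, Prashanth, Gy\"orgy and Szepesv\'ari \cite{HPGS} prove lower
bounds for methods that see the costs only through a gradient oracle with
given bias and variance. We put no restriction on how the observations
are used. Testing one hidden sign at a time is Assouad's method, as used
by Shamir \cite{Sh}.

Shared randomness has been studied for multiplayer bandits with
collisions \cite{BLPS}. There, Gan \cite{Gan} recently obtained $\sqrt n$
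regret without it against an oblivious adversary. Treating secrecy as a
stock of entropy that is used up in play is an idea from repeated games
\cite{NO,GT}. We know of no earlier lower bound that separates teams from
a single decision-maker in bandit convex optimization.

\subsection{Notation}

Let $d,n\ge2$ and $S=[-1,1]^d$. Write $|x|$ for the Euclidean norm and
$\|x\|=|x|/\sqrt d$. For $0<\lambda\le1$, let $\C_\lambda$ be the set of
convex $c\colon S\to[-1,1]$ with
$$|c(x)-c(y)|\le\lambda\|x-y\|.$$
After rescaling, this is the class above with $\lambda=LR/C$. We call $c$
{\em smooth} if $c-\|x\|^2/2$ is concave, and {\em strongly convex} if
$c-\|x\|^2/16$ is convex.

Every coordinate is owned by one player, and nobody owns more than
$\lceil d/2\rceil$ of them. So there may be as few as two players or as
many as $d$. The players have independent private random seeds. Round $t$
has four steps.
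\begin{enumerate}\itemsep0pt
\item The players exchange public messages. Let $H_t$ be the public
history at this point.
\item The adversary chooses $c_t$ from $H_t$ and its own randomness.
\item The players exchange secret messages, which they all hear.
\item Each player sets its coordinates. Then $x_t$ and $c_t(x_t)$ are
added to the public history.
\end{enumerate}
A player's messages and moves are measurable functions of its seed and of
the public and secret histories. The team {\em uses $B$ bits} if the
secret transcript $M$ of the whole game, timing included, has at most
$2^B$ possible values. A key agreed in advance is a special case. Our
algorithms send no public messages and never look at other players'
moves.

The adversary knows the team's strategy but not the seeds. It is {\em
oblivious} if $c_1,\ldots,c_n$ are fixed in advance. The {\em regret} is
$$\sup_{z\in S}\ \E\bigg[\sum_{t=1}^n\bigl(c_t(x_t)-c_t(z)\bigr)\bigg].$$
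Moving the supremum inside the expectation can only increase it.
Theorem~\ref{thm:upper} holds in that form too, so the main result is the
same under either definition.

Entropy $\Ent$ and mutual information $I$ are in nats, $\TV$ is total
variation distance, and the constants in $O(\cdot)$ and $\Omega(\cdot)$
are absolute.

\section{What independent players can measure}

We first record that talking in public creates no hidden correlation.

\begin{observation}\label{obs:rect}
At any moment, the players' seeds are independent given the public and
secret histories. Given the public history alone, the adversary's
randomness is independent of the tuple of seeds.
\end{observation}
\begin{proof}
Suppose that some variables are independent given $T$. They remain
independent if we also condition on a function of $T$ and one of them.
Apply this to each message and move in turn, regarding the adversary as a
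party whose message is $c_t(x_t)$. For the second claim, regard the whole
team as one party and use only the public history.
\end{proof}

\begin{observation}\label{obs:budget}
Fix two coordinates with different owners, and let $p_t,q_t$ be their
values in round $t$. If the team uses $B$ bits, then
$\sum_t I(p_t;q_t\mid H_t)\le B$.
\end{observation}
\begin{proof}
Let $M_t$ be the secret history when $x_t$ is chosen. By
Observation~\ref{obs:rect}, $p_t$ and $q_t$ are independent given
$(H_t,M_t)$. Hence
\begin{align*}
I(p_t;q_t\mid H_t)&\le I(p_t;M_t\mid H_t)\le I(x_t;M\mid H_t)\\
&\le\Ent(M\mid H_t)-\Ent(M\mid H_{t+1}).
\end{align*}
The sum telescopes to at most $\Ent(M)\le B$.
\end{proof}

The next lemma is the source of the exponent $3/4$. Its point is that the
cost $\E|p-q|$ of exploring appears {\em squared} in (\ref{eq:valley}).

\begin{lemma}\label{lem:valley}
Let $p,q\in[-1,1]$ be random, let $m$ be a median of $p$, and let
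$\iota=\min\{I(p;q),1\}$. For $w\ge0$, let $G$ be the event
$|p-q|\le w+|p-m|/2$. Then
\begin{align}
\E[(p-m)^2\,{\bf 1}_G]&\le 32w^2+128(\E|p-q|)^2+520\,\iota,
\label{eq:valley}\\
\E[(p-m)^2]&\le4\E[(p-q)^2]+16\,\iota.\label{eq:bowl}
\end{align}
\end{lemma}
\begin{proof}
Both left sides are at most $4$, so assume $\iota=I(p;q)$. Let $P$ be the
law of $(p,q)$. Let $P'$ be the product of its marginals, with
expectation $\E'$. We have $\int(\sqrt{dP}-\sqrt{dP'})^2\le\iota$. So for
$0\le h\le A$, the triangle inequality in $L^2$ gives
$|\sqrt{\E h}-\sqrt{\E'h}|\le\sqrt{A\iota}$. Therefore
\begin{equation}\label{eq:change}
\E h\le2\E'h+2A\iota,\qquad \E'h\le2\E h+2A\iota.
\end{equation}

Put $D=\E'|p-q|$. A median minimizes the mean absolute deviation, so
$\E|p-m|\le D$, and hence $\E|q-m|\le2D$. Suppose that $G$ holds and
$r=|p-m|>4w$. Then $|q-m|\ge r/2-w\ge r/4$. Under $P'$, given $p$, this
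has probability at most $8D/r$. Thus
$$\E'[(p-m)^2{\bf 1}_G]\le16w^2+8D\E|p-m|\le16w^2+8D^2.$$
By (\ref{eq:change}), $D\le2\E|p-q|+4\iota$, and so
$D^2\le8(\E|p-q|)^2+32\iota$. One more use of (\ref{eq:change}), with
$A=4$, gives (\ref{eq:valley}).

A median is within one standard deviation of the mean. So
$\E(p-m)^2\le2\operatorname{Var}p\le2\E'(p-q)^2$, and (\ref{eq:change})
gives (\ref{eq:bowl}).
\end{proof}

The adversary will mask its signal with independent offsets $\xi_t$ of
density $2\cos^2(\pi\xi)$ on $[-\frac12,\frac12]$. The following is a
standard Hellinger argument.

\begin{lemma}\label{lem:test}
Let $P$ and $Q$ be laws of a finite sequence of observations. Suppose
they have the same transition rules except at $n$ steps. At the $t$th of
these, the observation is $\mu_t+\xi_t$ under $P$ and $\mu'_t+\xi_t$
under $Q$, where $\mu_t,\mu'_t$ are functions of the past and $\xi_t$ is
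independent of the past. Then
$$\TV(P,Q)\le\frac1{16}+2600\,\E_Q\sum_{t=1}^n(\mu_t-\mu'_t)^2.$$
\end{lemma}
\begin{proof}
The square root of the density of $\xi_t$ has a derivative of $L^2$ norm
$\pi$. So the two transition laws at step $t$ have affinity
$\int\sqrt{dP_t\,dQ_t}\ge1-h_t$, where $h_t=\pi^2(\mu_t-\mu'_t)^2/2$.

Let $h=1/512$. Let $Q'$ use the rule of $Q$ at step $t$ if
$\sum_{s\le t}h_s\le h$, and the rule of $P$ otherwise. Between $P$ and
$Q'$, the stepwise affinities fall short of $1$ by a total of at most $h$
along every path. By backward induction, $P$ and $Q'$ have affinity at
least $1-h$. Hence $\TV(P,Q')\le\sqrt{2h}=1/16$. Finally,
$\TV(Q',Q)\le Q(\sum h_t>h)\le512\,\E_Q\sum h_t$.
\end{proof}

\section{Gradient descent is optimal}\label{sec:opt}

\subsection{Algorithm and analysis}

Figure~\ref{fig:alg} gives the rule that is run separately for each
coordinate. It uses the density $\rho(u)=\cos^2(\pi u/2)$ on $[-1,1]$ and
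its score $\psi=-\rho'/\rho$, which satisfies $\E\psi(u)^2=\pi^2$.

\begin{figure}[h]
\hrule\medskip
Coordinate $i$, with parameters $\delta,\eta$
\begin{itemize}\itemsep1pt
\item $y_{1,i}=0$
\item In round $t$:
\begin{itemize}\itemsep1pt
\item draw $u_{t,i}$ from $\rho$ and play $x_{t,i}:=y_{t,i}+\delta u_{t,i}$
\item $g_{t,i}:=c_t(x_t)\,\psi(u_{t,i})/\delta$
\item $y_{t+1,i}:=$ the point of $[-1+\delta,1-\delta]$ nearest to
$y_{t,i}-\eta g_{t,i}$
\end{itemize}
\end{itemize}
\hrule
\caption{Bandit gradient descent, one coordinate at a time}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:upper}
For costs in $\C_\lambda$, a team that sends no messages can guarantee
$$\E\bigg[\sup_{z\in S}\sum_{t=1}^n\bigl(c_t(x_t)-c_t(z)\bigr)\bigg]
\le\min\bigl\{2\lambda n,\ 8\sqrt{\lambda d}\,n^{3/4}\bigr\}.$$
With $\lambda=1$, this holds for all convex costs $S\to[-1,1]$.
\end{theorem}
\begin{proof}
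We use the Lipschitz condition only through the fact that $c_t$ varies by
at most $2\lambda$ on $S$. This gives the first bound for any strategy.
Let $\delta=\sqrt{\pi d/\lambda}\,n^{-1/4}$. If $\delta\ge1$, the first
bound is the smaller. Otherwise run Figure~\ref{fig:alg} with
$\eta=\delta/(\pi\sqrt n)$.

The function $\hat c_t(y)=\E_u[c_t(y+\delta u)]$ is convex on
$(1-\delta)S$. Given $c_t$ and everything before round $t$, the mean of
$c_t(x_t)$ is $\hat c_t(y_t)$. Differentiating the density of
$y+\delta u$ in $y$ shows that the mean of $g_t$ is $\del\hat c_t(y_t)$.
For $z\in S$ and $z'=(1-\delta)z$, convexity gives
$\hat c_t(z')\le c_t(z)+2\lambda\delta$. With
$e_t=\del\hat c_t(y_t)-g_t$, it also gives
$$\sum_t\bigl(\hat c_t(y_t)-\hat c_t(z')\bigr)\le
\sum_tg_t\cdot(y_t-z')+\sum_te_t\cdot y_t+\sum_i\Bigl|\sum_te_{t,i}\Bigr|.$$
By Zinkevich's potential argument \cite{Z}, the first sum is at most
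$d/(2\eta)+(\eta/2)\sum_t|g_t|^2$ for every $z$. This has mean at most
$\pi d\sqrt n/\delta$. The second sum has mean zero. The $e_{t,i}$ are
martingale differences with variance at most $\pi^2/\delta^2$, so the
third sum has mean at most $\pi d\sqrt n/\delta$. The total is at most
$2\pi d\sqrt n/\delta+2\lambda\delta n=4\sqrt{\pi\lambda d}\,n^{3/4}$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Against every team that uses $B$ bits, there is an adversary with costs
in $\C_\lambda$ that forces regret
$$\Omega\Bigl(\min\Bigl\{\lambda n,\ \sqrt{\lambda d}\,n^{3/4},\
\frac{dn}{\sqrt{\min\{B,n\}}}\Bigr\}\Bigr).$$
The last term is omitted when $B=0$.
\end{theorem}
\begin{proof}
The construction has two options: a parameter $\sigma\in\{0,1\}$, and
valleys that are {\em sharp} or {\em round}. This theorem uses $\sigma=0$
and sharp valleys. We carry the other cases along for
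Theorem~\ref{thm:curv}.

{\em The adversary.} List the coordinates by owner, and pair the $i$th
with the $(i+\lceil d/2\rceil)$th. This gives $\lfloor d/2\rfloor\ge d/3$
disjoint pairs $(p_i,q_i)$, each with two different owners. Fix
$0<\eps\le1/2$. Let $a=1$ if $\sigma=0$ and $a=\eps/4$ if $\sigma=1$. Put
$\gamma=\eps a$ and $w=4\gamma$, and note that $2\sigma a^2\le\gamma/2$.

The adversary draws independent uniform signs $\theta_i$ once, and plays
$$c_t(x)=\xi_t+\frac{\lambda}{16d}
\Bigl(\sigma|x|^2+\sum_if_{t,i}(p_i,q_i)\Bigr),$$
where
$$f_{t,i}(p,q)=\begin{cases}
\max\{|p-q|-w,\ s_{t,i}\,\eps\theta_i(p-m_{t,i})\}&\text{(sharp)},\\
(p-q)^2+s_{t,i}\,\eps\theta_i(p-m_{t,i})&\text{(round)}.
\end{cases}$$
Here $m_{t,i}$ is the lowest median of $p_{t,i}$ given $H_t$. To define
the switch $s_{t,i}\in\{0,1\}$, let $b(p,q)\ge0$ be $\sigma(p^2+q^2)$
plus the value that $f_{t,i}(p,q)$ has when $s_{t,i}=0$. Set
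$$s_{t,i}=1\quad\text{if and only if}\quad
\E[b(p_{t,i},q_{t,i})\mid H_t]\le\gamma.$$
The law of $(H_t,x_t)$ does not depend on how $c_t$ is chosen, so this
defines $m_{t,i}$ and $s_{t,i}$ as functions of $H_t$, by induction on
$t$. By Observation~\ref{obs:rect}, the conditional law of the team's
next public message or move, given the public history, does not depend on
$\theta$.

The expression in large parentheses is convex and at most $4d$ in
absolute value. It is $7$-Lipschitz in each coordinate. Since
$\sum_j|x_j-y_j|\le d\|x-y\|$, we have $c_t\in\C_\lambda$.

{\em Regret in one valley.} Let $z$ have $p_i=q_i=-a\theta_i$ for every
$i$, and $0$ in the unpaired coordinate if there is one. That coordinate
contributes nonnegative regret. Fix $t$ and $i$ and drop the subscripts.
Let $\ell$ be the value of $\sigma(p^2+q^2)+f(p,q)$ at $x_t$ minus its
value at $z$.

If $s=0$, then $\E[\ell\mid H_t,\theta]>\gamma-2\sigma a^2\ge\gamma/2$.

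If $s=1$, then $|\E[p\mid H_t]|\le2a$ and $|m|\le3a$. This is clear for
$\sigma=0$. For $\sigma=1$ it follows from
$\E[p^2\mid H_t]\le\gamma=4a^2$ and $m^2\le2\E[p^2\mid H_t]$. Thus
$\eps(a+|m|)\le w$, so at $z$ the function $f$ equals its linear part.
Everywhere else it is at least its linear part. Hence
$$\ell\ge\eps\theta_ip+\eps a-2\sigma a^2\ge\gamma/2+\eps\theta_ip.$$

In both cases
$\E[\ell\mid H_t,\theta]\ge\gamma(\frac12+\theta_i\phi)$, where
$\phi=s\E[p\mid H_t]/a$ is a function of $H_t$ with $|\phi|\le2$. Let
$P_\theta$ be the law of the full public history given $\theta$, and let
$\theta^i$ be $\theta$ with its $i$th sign reversed. Pairing $\theta$
with $\theta^i$ gives
\begin{equation}\label{eq:assouad}
\E\ell\ge\gamma\Bigl(\frac12-2\E_\theta\TV(P_\theta,P_{\theta^i})\Bigr).
\end{equation}

{\em The signs stay hidden.} The laws $P_\theta$ and $P_{\theta^i}$ have
the form required by Lemma~\ref{lem:test}. Let $\Delta_t$ be the change
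in $f_{t,i}(p_{t,i},q_{t,i})$ when $\theta_i$ is reversed. It is zero if
$s=0$, and always $|\Delta_t|\le2\eps|p-m|$. Let $\iota_t$ be the
quantity $\iota$ of Lemma~\ref{lem:valley} for the law of $(p,q)$ given
$H_t$.

In a sharp valley, $\Delta_t\ne0$ requires $|p-q|-w<\eps|p-m|$, which
implies the event $G$. Also, $s=1$ implies
$\E[|p-q|\mid H_t]\le w+\gamma=5\gamma$. So (\ref{eq:valley}) gives
$$\E[\Delta_t^2\mid H_t]=O\bigl(\eps^2(\gamma^k+\iota_t)\bigr)$$
with $k=2$. In a round valley, $s=1$ implies
$\E[(p-q)^2\mid H_t]\le\gamma$, and (\ref{eq:bowl}) gives the same bound
with $k=1$. By Observation~\ref{obs:budget},
$\E\sum_t\iota_t\le\min\{B,n\}$. Averaging Lemma~\ref{lem:test} over
$\theta$, we get $\E_\theta\TV(P_\theta,P_{\theta^i})\le1/8$ provided
that
\begin{equation}\label{eq:cond}
\lambda^2\eps^2\bigl(n\gamma^k+\min\{B,n\}\bigr)\le\beta d^2,
\end{equation}
where $\beta>0$ is a small absolute constant.

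Under (\ref{eq:cond}), then, (\ref{eq:assouad}) gives
$\E\ell\ge\gamma/4$ for every $t$ and $i$. So for some fixed $\theta$,
the regret against the corresponding $z$ is at least
\begin{equation}\label{eq:regret}
\frac{\lambda}{16d}\cdot\frac d3\cdot\frac{\gamma n}4
=\frac{\lambda\gamma n}{192}.
\end{equation}
For $\sigma=0$ and sharp valleys, $\gamma=\eps$ and $k=2$. We satisfy
(\ref{eq:cond}) by taking $\eps$ to be a small constant times
$$\min\Bigl\{1,\ \sqrt{d/\lambda}\;n^{-1/4},\
\frac{d}{\lambda\sqrt{\min\{B,n\}}}\Bigr\},$$
and (\ref{eq:regret}) becomes the stated bound.
\end{proof}

Together with Theorem~\ref{thm:upper}, this gives the main result.

\begin{corollary}
If $n\ge(d/\lambda)^2$ and $B\le d\sqrt n/\lambda$, the minimax regret
for $\C_\lambda$ is $\Theta(\sqrt{\lambda d}\,n^{3/4})$.
\end{corollary}

The lower bound also applies to a single decision-maker whose coordinates
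are independent given the past points and costs, since a team can imitate
it with $B=0$. For example, it applies to Gaussian exploration with a
diagonal covariance, however the means and variances are computed from
those data.

\subsection{Curvature}

\begin{theorem}\label{thm:curv}
Let $B=0$ and $n\ge d^2$. For the smooth costs in $\C_1$, and also for
the strongly convex ones, the minimax regret is $\Omega((dn)^{2/3})$ and
$O((dn)^{2/3}\sqrt{\ln n})$. For costs with both properties it is
$\Omega(d\sqrt n)$ and $O(d\sqrt{n\ln n})$.
\end{theorem}
\begin{proof}
In the construction above, with $\lambda=1$, round valleys give smooth
costs and $\sigma=1$ gives strongly convex ones. We have
$\eps^2=\gamma^2$ when $\sigma=0$ and $\eps^2=4\gamma$ when $\sigma=1$.
So (\ref{eq:cond}) allows $\gamma=\Omega((d^2/n)^{1/3})$ with either
option alone, and $\gamma=\Omega(d/\sqrt n)$ with both. Now
(\ref{eq:regret}) gives the lower bounds.

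For the upper bounds we run the barrier method of \cite{ST,HL} in each
coordinate. Let $\kappa=1/(8d)$ for strongly convex costs, and $\kappa=0$
otherwise. Let $\delta=1$ if the costs have both properties, and
$\delta=d^{1/3}n^{-1/6}\le1$ otherwise. Put
$$\eta=\delta\sqrt{\tfrac{\ln n}n},\qquad\Phi(y)=-\ln(1-y^2),\qquad
J=[-1+\tfrac1n,1-\tfrac1n].$$
This time take $\rho(u)\propto(1-u^2)^{20}$, so that $\psi=-\rho'/\rho$
has a finite twentieth moment. Omitting the index of the coordinate, let
$y_t$ minimize over $J$ the function
$$F_{t-1}(y)=\Phi(y)+\eta\sum_{s<t}
\Bigl(g_s(y-y_s)+\frac\kappa2(y-y_s)^2\Bigr).$$
Set $A_t=\Phi''(y_t)+\eta\kappa t$ and $r_t=\delta/\sqrt{A_t}$, and play
$y_t+r_tu_t$. This is feasible because
$\Phi''(y)=(1-y)^{-2}+(1+y)^{-2}$. Let $g_t=c_t(x_t)\psi(u_t)/r_t$ if
$|\psi(u_t)|\le\delta/(8\eta)$, and $g_t=0$ otherwise.

By the optimality of $y_t$, for $y\in J$ we have
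$$F_t(y)-F_{t-1}(y_t)\ge\eta g_t(y-y_t)+D_t(y),$$
where $D_t$ is $F_t$ minus its tangent at $y_t$. On the interval
$|y-y_t|\le A_t^{-1/2}$ we have $F_t''\ge A_t/4$, so
$D_t(y)\ge A_t(y-y_t)^2/8$. The right side is therefore at least
$-2\eta^2g_t^2/A_t$ there. It is nonnegative at the ends of the interval,
because $\eta|g_t|\le\sqrt{A_t}/8$. It is convex and vanishes at $y_t$,
so it is nonnegative beyond them. Summing over $t$ bounds $\min_JF_n$
from below, and gives for $z\in J$
\begin{equation}\label{eq:ftrl}
\sum_t\Bigl(g_t(y_t-z)-\frac\kappa2(y_t-z)^2\Bigr)
\le\frac{\ln n}\eta+2\eta\sum_t\frac{g_t^2}{A_t}.
\end{equation}
The right side has mean $O(\sqrt{n\ln n}/\delta)$.

Return to vectors, and let $\E_t$ average over $u_t$. Convexity gives
\begin{align*}
\E_tc_t(x_t)-c_t(z)\le{}&\E_t[\del c_t(x_t)]\cdot(y_t-z)
-\frac\kappa2|y_t-z|^2\\
&+\E_t[\del c_t(x_t)\cdot(x_t-y_t)].
\end{align*}
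Without the truncation, integration by parts would give
$\E_tg_t=\E_t\del c_t(x_t)$. Since $1/r_t=O(n^2)$, the truncation changes
each coordinate of this mean by $O(n^2(\ln n/n)^{19/2})$, which adds
$O(1)$ to the regret. Restricting $z$ to $J^d$ adds at most $1$.

We have $\|x_t-y_t\|\le\bar r_t=\delta/\sqrt{2+\eta\kappa t}$, so the
last term above is at most $\bar r_t$. For smooth costs it is at most
$\bar r_t^2$, because $\E_tx_t=y_t$ lets us subtract $\del c_t(y_t)$ from
the gradient. By (\ref{eq:ftrl}), the regret is
$O(d\sqrt{n\ln n}/\delta)$ plus one of the following:
\begin{align*}
\textstyle\sum\bar r_t^2&\le\delta^2n=(dn)^{2/3}&&\text{(smooth)},\\
\textstyle\sum\bar r_t&\le2\delta\sqrt{n/(\eta\kappa)}=O((dn)^{2/3})
&&\text{(strongly convex)},\\
\textstyle\sum\bar r_t^2&\le(1+\ln n)/(\eta\kappa)=O(d\sqrt{n\ln n})
&&\text{(both)}.\qedhere
\end{align*}
\end{proof}

\section{Beating gradient descent}

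Throughout this section the costs are in $\C_1$.

\subsection{A shared key}

A team can spend its secret bits on a random sample of the rounds, as in
label-efficient prediction \cite{CLS}. Convexity lets it play the other
rounds with no randomness.

We use the main result of \cite{BJLR}. It concerns $N$ rounds on a convex
body in dimension $d$, with convex costs in $[0,1]$ that may depend on
the entire past. The values may carry noise $\xi$ with $\E\xi=0$ and
$\E e^{\xi^2}\le2$, conditionally. In this setting there is an algorithm
with expected regret $d^{3/2}\sqrt N\polylog(dN)$.

\begin{theorem}\label{thm:key}
For $B\ge1$, a team that uses $B$ bits can guarantee regret
$$\Bigl(\frac{d^2n}{\sqrt B}+d^{3/2}\sqrt n\Bigr)\polylog(dn).$$
\end{theorem}
\begin{proof}
Let $N\le n$. We first make the algorithm of \cite{BJLR} use few random
bits. When it asks for a point, play the nearest point $x$ of a grid of
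mesh $n^{-2}$ in $S$. Return a random bit $Y$ with mean $(1+c_t(x))/2$.
The resulting process is within total variation $1/n$ of one in which $Y$
has the correct mean, and the cited bound applies to the latter.

Each grid point can be drawn directly from its conditional law given the
earlier pairs $(x,Y)$, which does not depend on the adversary. There are
$(2n^2+1)^d$ grid points. So $O(d\ln n)$ fresh bits per round are enough
to draw $x$ and $Y$, at a further cost of $1/n$ in total variation
overall. These changes add $O(1)$ to the regret. Call the resulting
algorithm $\mathcal A$.

At the start, one player marks each round independently with probability
$N/(2n)$. It secretly sends the first $N$ marked rounds, together with
the random bits for $\mathcal A$. This takes $O(Nd\ln n)$ bits. In a
marked round, all players run one step of $\mathcal A$ and play its
point. In any other round they play the {\em mean} of the distribution
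from which $\mathcal A$ would draw next.

Let $\tau$ be the $N$th marked round, or $n$ if there is none. Fix $z$,
and let $\ell_t$ be the average of $c_t-c_t(z)$ under the current
distribution of $\mathcal A$. By convexity, the conditional expected
regret in a round $t\le\tau$ is at most $\ell_t$. The mark of round $t$
and the unused bits are independent of $c_t$ and of the play so far.
Hence
$$\E\sum_{t\le\tau}\ell_t=\frac{2n}N\,
\E\sum_{t\le\tau,\ t\text{ marked}}\ell_t
\le\frac{2n}N\,d^{3/2}\sqrt N\polylog(dn).$$
The inequality holds because the marked rounds, padded with zero costs,
form an $N$-round game between $\mathcal A$ and an adaptive adversary.

By the Chernoff bound, $\tau<n$ has probability at most $e^{-N/6}$. So
the rounds after $\tau$ add at most $2ne^{-N/6}=O(n/\sqrt N)$. Take the
largest $N\le n$ that $B$ bits allow. If this is zero, the claimed bound
exceeds $2n$ and is trivial.
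\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:key} now give the
tradeoff.

\begin{corollary}
For every fixed $d\ge2$, the minimax regret with $B$ bits is
$\min\{n^{3/4},\,n/\sqrt B+\sqrt n\}$, up to factors polylogarithmic
in $n$.
\end{corollary}

\subsection{Oblivious adversaries}

Against an oblivious adversary, the low-order digits of the costs can
serve as a key. The difficulty is that the adversary controls these
digits for as long as it plays flat costs, and the players cannot tell
when it stops. We therefore need a centralized algorithm that recovers
from any state.

We build one with the minimax method of Lattimore and Gy\"orgy \cite{LG},
starting from Theorem~1 of Bubeck and Eldan \cite{BE}. After rescaling,
that theorem says the following. Let $f\ge0$ be convex and $1$-Lipschitz
on $S$, and let $\eps\ge1/(2n)$. There is a probability measure $\mu$
such that every convex $1$-Lipschitz $g$ with $\min g<-\eps$ satisfies
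\begin{equation}\label{eq:be}
\mu\bigl\{|f-g|>\max\{\eps,f\}/\Gamma_0\bigr\}>1/\Gamma_0,
\qquad\Gamma_0=\poly(d,\ln n).
\end{equation}
Let $\Gamma=48\Gamma_0^3\ln(4n)$ and $\eta=n^{-1/2}$. Let $X$ be the grid
of mesh $1/n$ in $S$.

\begin{lemma}\label{lem:step}
For every positive probability vector $W$ on $X$, there is a finitely
supported random pair $(a,U)$, with $a\in S$ and
$U\colon X\times\{0,1\}\to(0,\infty)$, that has the following properties.
First, $\sum_zW(z)U(z,y)=1$ for $y=0,1$. Second, for all $c\in\C_1$ and
$z\in X$,
$$\E\Bigl[c(a)-c(z)-\frac1\eta\ln U(z,Y)\Bigr]\le\Gamma\eta+\frac2n,$$
where, given $(a,U)$, the bit $Y$ has mean $\frac12+\frac14c(a)$.
\end{lemma}
\begin{proof}
The set $\C_1\times X$ is compact, and the payoff of a fixed pair $(a,U)$
is continuous on it. By the minimax theorem, it suffices to find, for
each distribution of $(c,z)$, one pair whose expected payoff is at most
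$\Gamma\eta+1/n$.

Let $c_z=\E[c\mid z]$, with $c_z=0$ if $z$ has probability zero. Put
$\bar c=\E c$ and $v(x)=\E(c_z(x)-\bar c(x))^2$. Given $a$, let $P_z$ be
the law of a bit with mean $\frac12+\frac14c_z(a)$. Take
$U(z,y)=P_z(y)/\sum_{z'}W(z')P_{z'}(y)$. Pinsker's inequality gives
$\E\ln U(z,Y)\ge v(a)/8$. Write
$$f=\bar c-\min\bar c,\qquad D=\min\bar c-c_z(z)\le2,\qquad\Delta=\E D.$$
The expected payoff is then at most $f(a)+\Delta-v(a)/(8\eta)$.

If $\Delta\le\Gamma\eta+1/n$, let $a$ minimize $f$. Otherwise, since
$\int_{\Delta/2}^2\Pr(D>\eps)\,d\eps\ge\Delta/2$, some $\eps\ge\Delta/2$
has $\eps\Pr(D>\eps)\ge\Delta/(2\ln(4n))$. Apply (\ref{eq:be}) to
$g=c_z-\min\bar c$ for each $z$ with $D>\eps$. This gives
$$\int\frac{v}{\max\{\eps,f\}^2}\,d\mu\ge\frac{\Pr(D>\eps)}{\Gamma_0^3}.$$
Also $f+\Delta\le3\max\{\eps,f\}$. So some $a$ satisfies
$$v(a)\ge\frac{\eps\Pr(D>\eps)}{3\Gamma_0^3}\,(f(a)+\Delta)
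\ge8\eta\,(f(a)+\Delta),$$
and its expected payoff is at most zero.
\end{proof}

In state $W_t$, the centralized algorithm draws $(a_t,U_t)$ as in
Lemma~\ref{lem:step}, receives the bit $Y_t$, and makes the fixed-share
update \cite{HW}
$$W_{t+1}(z)=\Bigl(1-\frac1n\Bigr)W_t(z)U_t(z,Y_t)+\frac1{n|X|}.$$
It starts from the uniform vector, and can reach only finitely many
states in $n$ rounds.

\begin{observation}\label{obs:recover}
Started in any round from any reachable state, this algorithm has regret
$\poly(d,\ln n)\sqrt n$ over the remaining rounds.
\end{observation}
\begin{proof}
We have $\ln U_t(z,Y_t)\le\ln W_{t+1}(z)-\ln W_t(z)+2/n$, and every
reachable weight lies between $1/(n|X|)$ and $1$. So summing
Lemma~\ref{lem:step} bounds the regret against $z\in X$ by
$\Gamma\eta n+2+(\ln(n|X|)+2)/\eta$. Passing from $X$ to $S$ adds at
most $1$.
\end{proof}

\begin{observation}\label{obs:digits}
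There is a finite $\Lambda=\Lambda(n,d)$ with the following property. Let
$c\in\C_1$ and $a\in S$, and put $V=c((1-\frac1n)a+\frac1nu)$ with $u$
uniform on $S$. For every interval $J\subseteq[\min c+\frac1n,\infty)$
and every $Q>0$, the measure $\Pr(V\in J,\ QV\bmod1\in\cdot\,)$ on
$[0,1)$ has a density within $\Lambda/Q$ of the constant $\Pr(V\in J)$.
\end{observation}
\begin{proof}
Use polar coordinates about a minimizer of $c$. On each ray, the points
of the cube $(1-\frac1n)a+\frac1nS$ with $c\in J$ form an interval of
radii $r\le2\sqrt d$. On this interval the radial slope $c'(r)$ is
nondecreasing and at least $1/(2n\sqrt d)$. The image of $r^{d-1}dr$
under $c$ has density $r^{d-1}/c'(r)$ on an interval. This is a product
of two monotone functions, each bounded in terms of $n$ and $d$.
Integrating over rays, we see that $V$ has a density $\varphi$ on $J$
whose total variation, when extended by zero, is at most some
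$\Lambda(n,d)$. The density in the statement is the Riemann sum
$\frac1Q\sum_j\varphi((j+\cdot\,)/Q)$, which is within $\Lambda/Q$ of
$\int\varphi$.
\end{proof}

\begin{theorem}\label{thm:obl}
Against an oblivious adversary, a team that sends no messages can
guarantee regret $\poly(d,\ln n)\sqrt n$.
\end{theorem}
\begin{proof}
Write $V_t=c_t(x_t)$ and let $Q=n^2\Lambda$. Deal the binary digits of
$QV_s\bmod1$ in turn into $2n$ numbers, and group these into pairs
$K^s_1,\ldots,K^s_n$. If $QV_s\bmod1$ is uniform, the pairs are
independent and uniform on $[0,1)^2$. In round $t$, every player computes
$$(\zeta_t,\zeta_t')=\sum_{s<t}K^s_t\bmod1.$$
The players all run the centralized algorithm, using $\zeta_t$ to draw
$(a_t,U_t)$. They play $x_t=(1-\frac1n)a_t+\frac1nu_t$, where each
coordinate of $u_t$ is drawn privately and uniformly from $[-1,1]$. They
set $Y_t=1$ if $\zeta'_t<\frac12+\frac14V_t$, and $Y_t=0$ otherwise.

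Let $\tau$ be the first round with $V_\tau\ge\min c_\tau+1/n$. The rounds
up to and including $\tau$ (all rounds, if there is no such $\tau$)
contribute at most $3$ to the regret.

Condition on the play before a round $s\le\tau$. Each of the two events
$\{\tau=s,\ Y_s=y\}$ says that $V_s$ lies in an interval to which
Observation~\ref{obs:digits} applies. Later play depends on $V_s$ only
through $Y_s$ and $K^s$. So, at a cost of $2n\Lambda/Q=2/n$ in total
variation and $O(1)$ in regret, we may replace $K^\tau$ by fresh uniform
pairs.

After this replacement, for $t>\tau$, the pair $K^\tau_t$ has no
influence on any round before $t$. In particular it is independent of the
other terms $K^s_t$ with $s<t$. So $(\zeta_t,\zeta'_t)$ is uniform and
independent of the earlier play. From round $\tau+1$ on, the team is
therefore running the centralized algorithm correctly, on the costs
$$\tilde c_t(a)=\E_u\,c_t\bigl((1-\tfrac1n)a+\tfrac1nu\bigr),$$
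which lie in $\C_1$. Its expected cost in such a round is the mean of
$\tilde c_t(a_t)$, and $\tilde c_t(z)\le c_t(z)+2/n$.
Observation~\ref{obs:recover} finishes the proof.
\end{proof}

\subsection{Conclusions}

Against an adaptive adversary, the regret of one-point gradient descent
is the best that independent exploration allows. An algorithm that does
substantially better must correlate its coordinates in a way that the
adversary cannot predict. In fixed dimension, regret $n^\alpha$ with
$\frac12\le\alpha<\frac34$ takes about $n^{2-2\alpha}$ secret bits.

Three gaps remain. For $B$ much larger than $d\sqrt n$, our bounds differ
by a polynomial in $d$. The bounds for curved costs differ by
$\sqrt{\ln n}$. Finally, the algorithm of Theorem~\ref{thm:obl} is not
efficient, and it relies on seeing the costs exactly, as the model of
\cite{FKM} allows. We have not shown that it can be made to work with
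rounded costs, or when each player sees a different noisy copy.

\end{document}
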